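# Convex chance-constrained optimization from samples: the price of high confidence in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal discarding of sampled constraints solves a chance-constrained program in $d$ variables, at risk level $\epsilon$, margin $\nu$ and confidence $1-\beta$, from about $(\epsilon/\nu^2)(d+\ln(1/\beta))$ scenarios. Optimal discarding is intractable. We ask whether a tractable rule can do as well when the chance-constrained feasible sets are convex, the domain is bounded and a feasible ball is known.

With oracle access to the constraints, the answer is no. For large $d$ and $\nu\le\epsilon/70$, every method that makes polynomially many queries needs at least a constant times $(\epsilon/\nu^2)\,d\ln(1/\beta)/\ln d$ scenarios, even if the violation probability is a convex function. Dimension and confidence multiply instead of adding.

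We then give a polynomial-time method for the whole class. It uses $(\epsilon/\nu^2)\,d\,(d+\ln(1/\beta))$ scenarios, up to a factor polylogarithmic in $d$ and in the size of the domain relative to the ball and the cost tolerance. When $\ln(1/\beta)\ge d$ and the parameters are polynomially bounded, the two results match: polynomial time costs a factor $d$ in data, up to logarithms. The optimal sample size for constant $\beta$ remains open.

**Keywords:** Chance-constrained optimization, Scenario approach, Constraint removal, Statistical–computational gaps.

## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. Let $\mathcal X_\delta$ be a closed convex set that depends measurably on a random parameter $\delta$ with unknown law $\mathbb P$. Write

$$V(x)=\mathbb P\{x\notin\mathcal X_\delta\},\qquad K_u=\{x\in\mathcal X: V(x)\le u\}.$$

The chance-constrained program at level $u$ is

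$$\mathrm{CCP}_u:\qquad J_u^*=\min_{x\in K_u}c^Tx .$$

Campi and Garatti [7] proved two results on replacing this program by $N$ sampled constraints and discarding $k$ of them. The first guarantees $V\le\epsilon$ for any removal rule. The second guarantees, in addition, a cost of at most $J^*_{\epsilon-\nu}$, provided that the removal is optimal. In both, the sample size grows like $d+\ln(1/\beta)$. This additive dependence is why confidence parameters such as $\beta=10^{-10}$ are routine in the scenario approach.

Optimal removal is NP-hard [19], and [7] offers no optimality guarantee for a tractable rule. The usual explanation is that $K_\epsilon$ is not convex. For important models, however, it is convex [14, 21], and only the sampled program is not. It is natural to hope that a tractable rule can then replace optimal removal at no cost in data.

### 1.1 Objectives of this paper

We show that this hope fails, and we determine by how much in the high-confidence regime. For bounded programs with convex feasible sets and a known feasible ball, the sample sizes are as follows. They are in units of $\epsilon/\nu^2$, with logarithmic factors omitted.

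| Method | Scenarios | |
|---|---|---|
| Optimal removal | at most $d+\ln(1/\beta)$ | [7], Proposition 1 |
| Any method with polynomially many queries ($d$ large, $\nu\le\epsilon/70$) | at least $d\ln(1/\beta)$ | Theorem 1 |
| A polynomial-time method | at most $d\,(d+\ln(1/\beta))$ | Theorem 2 |

Theorem 1 uses no complexity conjecture and is not restricted to removal rules. Theorem 2 assumes no smoothness, density or log-concavity, and its method only tests whether points satisfy constraints.

### 1.2 Related literature

Sample bounds for discarding have been extended and refined in [4, 5, 23]; see also [18]. These works do not provide a tractable rule that approaches $J^*_\epsilon$.

Random walks solve certain log-concave probabilistic programs in polynomial time [13]. A general route is to estimate $V$ and apply an algorithm for approximately convex functions. The algorithm of Belloni, Liang, Narayanan and Rakhlin [2] requires errors $d$ times smaller than the target accuracy. Risteski and Li [22] show that such a requirement is in general unavoidable for adversarial errors. Estimating even one value of $V$ to within $\nu/d$ takes of the order of $(\epsilon/\nu^2)\,d^2\ln(1/\beta)$ scenarios. Theorem 2 replaces the coefficient $d^2$ of $\ln(1/\beta)$ by the optimal $d$. Theorem 1 shows that ordinary sampling error, with no adversary, already obstructs computation.

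Whether additive confidence is compatible with polynomial time has been studied in heavy-tailed statistics. It is compatible for mean estimation [12], and there is evidence of a gap for covariance estimation [8]. We know of no earlier gap for convex chance constraints.

Several ingredients are borrowed:

- Hiding a long spike behind a ball is classical in oracle complexity [3]. The change of measure is of the kind used in [9].
- Our algorithm is a rescaled perceptron [10], with updates of high rank as in [11].
- Gaussian estimates of first and second derivatives appear in [15, 16].
- Grouping the data goes back to [20], and the union bound over index lists is the compression argument of [17].

### 1.3 Structure of the paper

Section 2 sets up the model and states the lower bound. Section 3 comments on it, and Section 4 gives the proofs. The polynomial-time method and its analysis are in Section 5.

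## 2 Convex chance-constrained optimization: impossibility results

Throughout, $0<\nu\le\epsilon/2$, $\epsilon\le1/2$ and $0<\beta<1/4$. The Euclidean unit ball is $B$, and $C$ denotes absolute constants.

**Assumption 1** *The set $K_u$ is convex for every $u\in[\epsilon-\nu,\epsilon]$.* □

**Assumption 2** *We have $|c|=1$, $B\subseteq K_{\epsilon-\nu}$ and $\mathcal X\subseteq RB$, with $R$ known.* □

**Definition 1** *A solution is a point $x\in K_\epsilon$ with $c^Tx\le J^*_{\epsilon-\nu}+1$.* □

The unit radius and unit tolerance are a choice of scale. A feasible ball of radius $\rho$ and a cost tolerance $\rho$ are covered by replacing $R$ with $R/\rho$.

**Definition 2** *An $(N,T)$-method is a randomized procedure that observes $N$ independent scenarios and makes at most $T\ge1$ queries. A query returns the Euclidean projection of a chosen point on $\mathcal X$ or on a chosen $\mathcal X_\delta$. All other computation is free. The method is reliable if it returns a solution with probability at least $1-\beta$ on every program satisfying Assumptions 1 and 2.* □

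A projection answers both membership and separation queries. Our benchmark is essentially Theorem 2 of [7], restated for this setting.

**Proposition 1** *Let $N\ge C(\epsilon/\nu^2)(d\ln(1/\nu)+\ln(1/\beta))$. Optimal removal of $k=\lfloor(\epsilon-\nu/2)N\rfloor$ constraints, with lexicographic tie-breaking, gives a solution with probability at least $1-\beta$.* □

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\nu\le\epsilon/70$, $R\ge10\sqrt d$ and $\ln(2T+2)\le c_0d$. Then every reliable $(N,T)$-method satisfies*

$$N\ \ge\ c_0\,\frac{\epsilon}{\nu^2}\,\frac{d}{\ln(2T+2)}\,\ln\frac1{4\beta}. \tag{1}$$

*This remains true if reliability is required only on programs for which $V$ is a convex function on $\mathcal X$.* □

## 3 Remarks on Theorem 1

### 3.1 Trading computation for data

Consider any rule that solves polynomially many convex subprograms through the oracles. By (1), it cannot have a sample size of the form $(\epsilon/\nu^2)(\mathrm{poly}(d)+d^{1-a}\ln(1/\beta))$ with $a>0$. To see this, take $\ln(1/\beta)$ to be a large power of $d$. In that regime, coming within polylogarithmic factors of Proposition 1 requires $\exp(d/\mathrm{polylog}\,d)$ queries.

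### 3.2 Why confidence is expensive

In the hard program, the optimum lies far along a hidden spike of length $L\approx\sqrt{d/\ln T}$ attached to a unit ball. Convexity forces $V$ to slope towards the spike, but the slope is only of order $\nu/L$. Sampling noise erases this slope with probability about $\exp(-CN\nu^2/(\epsilon L^2))$. Optimal removal is unaffected, because it compares all points. An oracle method has lost its only information about where the spike is.

### 3.3 Scope

Theorem 1 concerns oracle access. It makes no claim about explicitly given linear constraints, or about the subclass with jointly convex constraints and log-concave $\delta$. It gives no separation when $\beta$ is constant. The constants in this paper have not been optimized and are very large.

## 4 Proofs

### 4.1 Proof of Proposition 1

The minimizer of a feasible scenario program is determined by at most $d$ of its constraints [4, 6]. Indeed, apply Helly's theorem to the constraints together with the convex set of points of $\mathcal X$ that precede the minimizer in cost and then lexicographically.

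Fix $d$ indices and condition on their scenarios. If their minimizer has $V>\epsilon$, Chernoff's bound shows that it violates at most $k$ of the other constraints with probability at most $\exp(-N\nu^2/(C\epsilon))$. The same quantity bounds the probability that a fixed optimizer of $\mathrm{CCP}_{\epsilon-\nu}$ violates more than $k$ constraints. A union bound over these $\binom Nd+1$ events proves the claim. □

### 4.2 Proof of Theorem 1

Set $L^2=(d-1)/(512\ln(2T+2))$. For small $c_0$ we have $L\ge10^4$. We construct a program with inner radius and cost tolerance $1/20$. A translation and a dilation by $20$ then put it in the form of Section 2.

**The program.** Write $x=(y,\tau)\in\mathbb R^{d-1}\times\mathbb R$, with cost $-\tau$. For a unit vector $\theta$, decompose $y=s\theta+v$ with $v\perp\theta$. Put $r=\sqrt{1+|y|^2}$ and $s_0=1/(16L)$.

Let $h$ be the convex $C^1$ function with

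$$h(s)=s^2\ \text{ for }s\le s_0,\qquad h''=5/L\ \text{ on }(s_0,1/40),\qquad h''=0\ \text{ on }(1/40,\infty).$$

Then $0\le h(s)\le s^2$. Also $1/(8L)\le h'\le1/(4L)$ on $[s_0,\infty)$, and $h(L)\le1/4$. Define

$$\Phi(y)=|v|^2+h(s),\qquad \mathcal X=\{\Phi\le1\}\times[0,1].$$

Let $p=10\nu$, $q=2(\epsilon-\nu-(\pi+0.2)p)$ and $\alpha=120\pi p/(qL)$. Since $\nu\le\epsilon/70$, we have $q\ge\epsilon$, $\alpha\le1/2$ and $q+(2+\pi)p\le1$.

Below, $U$ is uniform on $(0,1)$, and $a\in\mathbb R^{d-1}$, $b$, $b'$ are independent standard Gaussians. A scenario consists of a type and its variables.

| Type | Probability | Constraint |
|---|---|---|
| 1 | $p$ | $\Phi(y)\le U$ |
| 2 | $p$ | $\tau\le U$ |
| 3 | $\pi p$ | $a^Ty+b\ge L\lvert b'\rvert$ |
| 4 | $q$ | $a^Ty+b\ge0$ |

With the remaining probability there is no constraint. Call this law $\mathbb P_0$; it does not depend on $\theta$. The true law $\mathbb P_\theta$ differs only in type 4, where the density of $a$ is multiplied by $1+\alpha\,\mathrm{sign}(a^T\theta)$.

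By rotational invariance of the planar Gaussian, a constraint of type 3 holds with probability $\pi^{-1}\arctan(r/L)$. One of type 4 holds with probability $\frac12+\frac\alpha\pi\arcsin(s/r)$. Hence, on $\mathcal X$,

$$V(y,\tau)=\epsilon-\nu+p\,(\tau+f(y)-0.2),\qquad f(y)=\Phi(y)-\arctan\frac rL-\frac{120}L\arcsin\frac sr . \tag{2}$$

**Convexity of $V$.** Put $w=\sqrt{1+|v|^2}\in[1,\sqrt2]$, $\chi=L\arctan(r/L)$ and $\varphi=\arcsin(s/r)=\arctan(s/w)$. Dots denote derivatives along a line inside $\{\Phi\le1\}$.

As a function of $r$, $\chi$ is concave with derivative in $(0,1]$. Moreover $\ddot r$ is a positive semidefinite form in $(\dot s,\dot v)$. Therefore

$$\ddot\chi\le\ddot r\le\frac{2w^2}{r^3}\dot s^2+\frac2r|\dot v|^2\le\frac4{r^3}\dot s^2+2|\dot v|^2 .$$

Next, $\varphi_{ss}=-2sw/r^4$, $|\varphi_{sw}|\le r^{-2}$, and $|\varphi_{ww}|,|\varphi_w|\le1$. Also $|\dot w|\le|\dot v|$ and $0\le\ddot w\le|\dot v|^2$. Thus

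$$\ddot\varphi\le-\frac{2sw}{r^4}\dot s^2+\frac2{r^2}|\dot s||\dot v|+2|\dot v|^2 .$$

Using $240|\dot s||\dot v|/r^2\le\dot s^2/r^3+14400|\dot v|^2$, we obtain

$$L\ddot f\ \ge\ \Big(Lh''(s)-\frac{5r-240sw}{r^4}\Big)\dot s^2+(2L-14642)|\dot v|^2 .$$

The fraction is at most $125$ everywhere and at most $5$ for $s\ge0$. For $s\ge1/40$ it is nonpositive, because $r\le w(1+s)\le41sw$. On the three pieces of $h$, the values of $Lh''$ are $2L$, $5$ and $0$. So $\ddot f\ge0$ almost everywhere along every line. Since $\nabla f$ is Lipschitz, $f$ is convex, and so is $V$.

**Location of the solutions.** By (2), $K_{\epsilon-\nu}$ and $K_\epsilon$ are the subsets of $\mathcal X$ where $\tau+f\le0.2$ and $\tau+f\le0.3$, respectively.

For $|y|\le1$ we have $|f-\Phi|\le0.01$. Hence $K_{\epsilon-\nu}$ contains the ball of radius $0.05$ centered at $(0,0.05)$. The domain lies within distance $10L$ of this center, and $200L\le10\sqrt d$. Assumption 2 therefore holds after scaling.

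Since $f(L\theta)\le1/4-\pi/4<-0.5$, we have $J^*_{\epsilon-\nu}\le-0.7$. Every solution thus has $\tau\ge0.65$ and $f(y)\le-0.35$, and consequently

$$\Phi(y)\le1,\qquad |y|>1. \tag{3}$$

**The spike is hidden under $\mathbb P_0$.** Call $y$ *revealing* if $\theta^Ty>s_0|y|$. Let $y$ be non-revealing and $0<U\le1$.

- If $|y|^2\le U$, then $\Phi(y)\le U$.
- Otherwise $y'=\sqrt U\,y/|y|$ satisfies $\theta^Ty'\le s_0$. Hence $\Phi(y')=U$ and $\nabla\Phi(y')=2y'$.

In both cases the projection of $y$ on $\{\Phi\le U\}$ is its projection on the ball of radius $\sqrt U$. In particular, every point satisfying (3) is revealing. The other constraints are halfspaces determined by the observed scenario.

Run the method on a sample from $\mathbb P_0$, with $\theta$ uniform on the sphere. Until the first revealing query, this run coincides with the run in which $\Phi$ is replaced by $|y|^2$. The latter is independent of $\theta$. By the spherical cap bound [1, Lemma 2.2], one of its queries or its output is revealing with probability at most

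$$(T+1)e^{-(d-1)s_0^2/2}=\tfrac12 .$$

So there is a $\theta$ for which, under $\mathbb P_0^N$, the output fails to satisfy (3) with probability at least $1/2$.

**Change of measure.** Under $\mathbb P_\theta^N$, reliability makes the probability of that event at most $\beta$. The oracles are the same under both laws. The data-processing inequality for relative entropy gives

$$\frac12\ln\frac1{4\beta}\ \le\ N\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=-\frac{Nq}2\ln(1-\alpha^2)\le Nq\alpha^2\le\frac{CN\nu^2}{\epsilon L^2}.$$

This proves (1). □

## 5 Attainability results

We count arithmetic operations on real numbers. Random draws, elementary functions and spectral decompositions are treated as available operations.

**Theorem 2** *Under Assumptions 1 and 2, there is a reliable method with*

$$N\ \le\ C\,\frac{\epsilon}{\nu^2}\;d\,\Big(d+\ln\frac1\beta\Big)\ln^9(2dR).$$

*It makes only membership queries, and its running time is polynomial in $d$, $1/\nu$, $\ln R$ and $\ln(1/\beta)$.* □

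Together with Theorem 1 and Proposition 1, this gives the following.

**Corollary 1** *Fix $a\ge1$, and let $a'$ be large enough in terms of $a$. Suppose that*

$$10\sqrt d\le R\le d^a,\qquad d^{-a}\le\nu\le\epsilon/70,\qquad d\le\ln(1/\beta)\le d^a .$$

*For large $d$, the least $N$ for which a reliable $(N,d^{a'})$-method exists is $(\epsilon/\nu^2)\,d\ln(1/\beta)$, up to factors polylogarithmic in $d$. Optimal removal needs only $O((\epsilon/\nu^2)\ln d\,\ln(1/\beta))$ scenarios.* □

The method first sends a target cost to infinity. It then stretches a Gaussian search distribution in the directions in which it detects little curvature, or much noise. Each rescaling depends on only a few groups of scenarios, which allows the sample to be reused.

We use the following parameters. Let $\Lambda$ be the least positive integer such that

$$e^\Lambda\ge10^4(n+R^2),\qquad\text{where } n=10^{10}d\Lambda^5 .$$

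Thus $\Lambda=O(\ln(2dR))$. Put $\zeta=n^{-2}$ and $\beta'=\beta/(12R)$.

### 5.1 Sending the target to infinity

A *target* is a multiple $t$ of $1/4$ in $[1/4,R]$. It is *low* if $J^*_{\epsilon-\nu}\le-t-1/4$. For each target we construct a procedure with the following property.

> (P) With probability at least $1-3\beta'$, any point it returns lies in $K_\epsilon$ and has cost at most $-t+1/4$, and it does return a point if $t$ is low.

This is enough. By a union bound, the conclusion holds for all targets at once, on the same scenarios, with probability at least $1-\beta$. The target $1/4$ is low, and the largest low target exceeds $-J^*_{\epsilon-\nu}-1/2$. Bisection finds a successful target that either is the last one or is followed by an unsuccessful one. Its point is a solution.

Fix $t$. For $c^Ty<t$ define $\Pi(y)=y/(1-c^Ty/t)$. For $u\in[\epsilon-\nu,\epsilon]$, let $\|\cdot\|_u$ be the gauge of $K_u$, and set

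$$\widetilde K_u=\Pi^{-1}(K_u)=\{y:\ \|y\|_u+c^Ty/t\le1\}.$$

These sets contain $B/5$. Call $y$ a *winner* if $y\in\widetilde K_{\epsilon-\nu/2}$ and $|y|\ge4R^2$. A winner satisfies

$$c^T\Pi(y)+t=\frac{t}{1-c^Ty/t}\le\frac{tR}{|y|}\le\frac14. \tag{4}$$

**Lemma 1** *If $t$ is low, there are $z_1,\dots,z_d\in RB$ with $|\det(z_1,\dots,z_d)|\ge(8R)^{-d}$ such that $\widetilde K_u+\mathbb R_+z_l\subseteq\widetilde K_u$ for all $l$ and all $u\in[\epsilon-\nu,\epsilon]$.*

**Proof:** Let $x^*$ solve $\mathrm{CCP}_{\epsilon-\nu}$, and let $a=1/(8R)$. The ball $(1-a)x^*+aB$ lies in $K_{\epsilon-\nu}$ and has cost at most $-t$. Each of its points $z$ therefore satisfies $\|z\|_u+c^Tz/t\le0$, and the inclusion follows by sublinearity.

Take $z_1=(1-a)x^*$, which has norm at least $a$. For $l\ge2$ take $z_l=z_1+ae_l$, with $e_2,\dots,e_d$ orthonormal and orthogonal to $z_1$. □

### 5.2 Smoothed derivatives

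A *batch* consists of $b=\lceil C(\epsilon/\nu^2)\ln(1/\zeta)\rceil$ scenarios. Its function $Y(y)$ equals $1$ if $c^Ty<t$, $\Pi(y)\in\mathcal X$, and $\Pi(y)$ violates at most $(\epsilon-3\nu/4)b$ of them. Otherwise $Y(y)=0$.

Let $\psi(u)$ be the probability that a Binomial$(b,u)$ variable is at most $(\epsilon-3\nu/4)b$. It is decreasing, and Chernoff's bound gives $\psi(\epsilon-\nu)\ge1-\zeta$ and $\psi(\epsilon-\nu/2)\le\zeta$.

Let $u(y)$ be the least $u\in[\epsilon-\nu,\epsilon-\nu/2]$ with $y\in\widetilde K_u$, or $\epsilon-\nu/2$ if there is none. Put $F(y)=\psi(u(y))$. Then $|\mathbb EY(y)-F(y)|\le\zeta$ for all $y$. If $t$ is low, $F$ is nondecreasing in each direction $z_l$, by Lemma 1.

The state of the method is a positive definite matrix $W$. Put $A=W^{-1/2}/\|W^{-1/2}\|$, using the operator norm, and put $v_l=W^{1/2}z_l$. Let $\sigma$ be uniform on $[-\Lambda,\Lambda]$, and let $\xi$ be an independent standard Gaussian vector. For a bounded function $Y$ and a center $m\in\mathbb R^d$, define

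$$g(Y,m)=\mathbb E_{\sigma,\xi}\big[Y(e^\sigma A(m+\xi))\,\xi\big],\qquad H(Y,m)=\mathbb E_{\sigma,\xi}\big[Y(e^\sigma A(m+\xi))\,(\xi\xi^T-I)\big].$$

Let $Z$ be the $(d+1)\times d$ matrix that stacks $g^T$ on $H$. Hats, bars and indices on $Z$ carry over to its two blocks.

Bessel's inequality for Hermite polynomials gives $\|Z\|_F\le\sqrt2\sup|Y|$. If $0\le Y\le1$, it gives $|g|\le1/2$ and $\|Z\|_F\le1$.

Let $\phi(\sigma)=\mathbb E_\xi Y(e^\sigma A(m+\xi))$. Differentiating the Gaussian density yields

$$\phi'(\sigma)=\mathbb E_\xi\big[Y(e^\sigma A(m+\xi))(|\xi|^2-d+m^T\xi)\big].$$

Averaging over $\sigma$, we obtain

$$\operatorname{tr}H(Y,m)+m^Tg(Y,m)=\frac{\phi(\Lambda)-\phi(-\Lambda)}{2\Lambda}. \tag{5}$$

For a batch, let $\widehat Z(m)$ be the Monte Carlo estimate of $Z(Y,m)$ from $3d^2/\zeta^2$ draws of $(\sigma,\xi)$, projected on the unit Frobenius ball. The draws are made once and stored with the batch. For fixed $W$ and $m$,

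$$\|\widehat Z(m)\|_F\le1,\qquad \mathbb E\|\widehat Z(m)-Z(Y,m)\|_F\le\zeta,\qquad \|\mathbb E\widehat Z(m)-Z(F,m)\|_F\le3\zeta. \tag{6}$$

**Lemma 2** *If $t$ is low, then for all $W$, $m$ and $l$,*

$$|H(F,m)v_l|\le2\Lambda\,g(F,m)^Tv_l+\zeta|v_l| .$$

**Proof:** Let $v=v_l/|v_l|$. The function $x\mapsto\mathbb E_\sigma F(e^\sigma Ax)$ takes values in $[0,1]$ and is nondecreasing along $v$. By mollification we may assume it is smooth. Let $D(\xi)\ge0$ be its derivative along $v$ at $m+\xi$.

For a unit vector $\omega$, Gaussian integration by parts gives $g^Tv=\mathbb ED$ and $\omega^THv=\mathbb E[D\,\omega^T\xi]$. Since $x\le2\Lambda+e^{x-2\Lambda}$ for all real $x$,

$$\omega^THv\le2\Lambda\,g^Tv+e^{-2\Lambda}\,\mathbb E[De^{\omega^T\xi}]=2\Lambda\,g^Tv+e^{1/2-2\Lambda}\,g(F,m+\omega)^Tv .$$

The last term is at most $e^{-2\Lambda}\le\zeta$. □

### 5.3 The procedure

A *group* consists of $n$ batches, a uniform index $i_*\in\{1,\dots,n\}$ and a standard Gaussian vector $\xi_*$. We draw

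$$M=\big\lceil C\,(d\Lambda^3+\ln(1/\beta'))\big\rceil$$

independent groups. Given $W$, a group can play two roles.

**Leader.** Starting from $m_1=0$, the group evaluates $\widehat Z_i=\widehat Z(m_i)$ on its $i$-th batch and sets

$$m_{i+1}=m_i+\hat g_i/(4\Lambda),\qquad i=1,\dots,n.$$

It reports $Z_0=n^{-1}\sum_i\widehat Z_i$ and *proposes* the point $e^\Lambda A(m_{i_*}+\xi_*)$. For the analysis, put $\bar Z=n^{-1}\sum_iZ(F,m_i)$.

**Checker.** Given the centers of a leader, group $j$ evaluates $\widehat Z_{j,i}=\widehat Z(m_i)$ on its own $i$-th batch. It reports

$$Z_j=\frac1n\sum_i\widehat Z_{j,i},\qquad D_j=\frac{10^5}{n^2}\Big(I+\sum_i\widehat Z_{j,i}^T\widehat Z_{j,i}\Big).$$

It is *close* if $\|Z_j-Z_0\|_F^2\le1200/n$.

A leader is *admissible* if at least $3M/4$ groups are close and

$$-\operatorname{tr}H_0\ \ge\ \frac{1+n|g_0|^2}{8\Lambda}. \tag{7}$$

A *run* starts from $W=I$ and performs at most $S=24d\Lambda$ rounds, each as follows.

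1. Let every group act as leader, and store all proposals.
2. Select the first admissible leader. Stop if there is none.
3. Draw $\Lambda$ close checkers uniformly, with replacement, and form
$$E=2\sum_{j\text{ drawn}}\big[(Z_j-Z_0)^T(Z_j-Z_0)+D_j\big],\qquad P=H_0^2,\qquad Q=20\Lambda^2(g_0g_0^T+E).$$
4. Replace $W$ by $W^{1/2}(I+X)W^{1/2}$, where $X=(P-Q)/(4\operatorname{tr}P)$.

The procedure makes $\lceil\log_2(1/\beta')\rceil$ runs on the same groups. It then examines the images under $\Pi$ of the proposals, where defined. It returns any image that lies in $\mathcal X$, has cost at most $-t+1/4$, and violates at most a fraction $\epsilon-\nu/4$ of a separate validation sample.

**Lemma 3** *Every update has $P\ne0$ and $\operatorname{tr}Q\le\operatorname{tr}P/4$. It keeps $W$ positive definite and increases $\ln\det W$ by at least $1/12$.*

**Proof:** By (7),

$$\operatorname{tr}P\ge\frac{(\operatorname{tr}H_0)^2}{d}\ge\frac{n}{64\Lambda^2d}\Big(|g_0|^2+\frac1n\Big).$$

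Closeness and (6) give $\operatorname{tr}E\le10^6\Lambda/n$. Hence

$$\operatorname{tr}Q\le2\cdot10^7\Lambda^3\big(|g_0|^2+1/n\big)\le\operatorname{tr}P/4,$$

by the choice of $n$. Thus $\operatorname{tr}X\ge3/16$ and $\|X\|_F\le5/16$. It follows that $\ln\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2\ge1/12$. □

### 5.4 Proof of Theorem 2

Until the last two paragraphs, $t$ is low. We first study a fresh group at a fixed state, and then deal with reuse.

Call a leader *useful* if its proposal is a winner, or if it satisfies both (7) and $\|Z_0-\bar Z\|_F^2\le300/n$.

**Lemma 4** *For fixed $W$, a fresh leader is useful with probability at least $0.09$.*

**Proof:** Let $p$ be the probability that the proposal lies in $\widetilde K_{\epsilon-\nu/2}$. Since $\|A\|=1$, projecting on a top eigenvector of $A$ shows that the proposal has norm below $4R^2$ with probability at most $4R^2e^{-\Lambda}\le0.01$. If $p\ge0.1$, we are done.

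Suppose $p<0.1$. Define

$$\Omega=\frac1n\sum_i\Big(\operatorname{tr}\widehat H_i+m_i^T\hat g_i+\frac1{2\Lambda}\Big).$$

The center $m_i$ is independent of batch $i$, and $|m_i|\le n/(4\Lambda)$. Let $\phi_i$ be the function $\phi$ of that batch and center. By (5), $2\Lambda$ times the $i$-th summand equals $\phi_i(\Lambda)+(1-\phi_i(-\Lambda))$ plus a Monte Carlo error. We bound the three terms.

- The average over $i$ of $\mathbb E\phi_i(\Lambda)$ is at most $p+\zeta$.
- Since $B/5\subseteq\widetilde K_{\epsilon-\nu}$, Markov's inequality gives $\mathbb E[1-\phi_i(-\Lambda)]\le\zeta+5e^{-\Lambda}(n+\sqrt d)$.
- By (6), the Monte Carlo error has mean absolute value at most $2\Lambda\zeta(\sqrt d+n/(4\Lambda))\le1/n$.

The first two terms are nonnegative, so $2\Lambda\,\mathbb E|\Omega|\le0.11$. Hence $\Omega\le1/(4\Lambda)$ with probability at least $0.78$.

Write $\eta=1/(4\Lambda)$. Expanding $|m_{n+1}|^2$ along the recursion gives

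$$\eta^2n^2|g_0|^2\le2\eta\sum_im_i^T\hat g_i+\eta^2n=2\eta n\Big(\Omega-\frac1{2\Lambda}-\operatorname{tr}H_0\Big)+\eta^2n .$$

When $\Omega\le1/(4\Lambda)$, this rearranges to (7).

Finally, (6) and the orthogonality of martingale differences give $\mathbb E\|Z_0-\bar Z\|_F^2\le2/n+18\zeta^2\le3/n$. The remaining condition therefore fails with probability at most $0.01$. □

Given $W$ and a leader, call checker $j$ *$l$-sound* if

$$\|Z_j-\bar Z\|_F^2\le300/n\qquad\text{and}\qquad |(Z_j-\bar Z)v_l|^2\le v_l^TD_jv_l .$$

**Lemma 5** *For fixed $W$, centers and $l$, a fresh checker is $l$-sound with probability at least $0.97$.*

**Proof:** The first condition fails with probability at most $0.01$, as above. For the second, normalize $|v_l|=1$. Put $\Sigma=\sum_i|\widehat Z_{j,i}v_l|^2$ and $\mu=\mathbb E\Sigma$.

Independence and (6) give $\mathbb E|(Z_j-\bar Z)v_l|^2\le(\mu+1)/n^2$. So this squared norm is at most $100(\mu+1)/n^2$ with probability at least $0.99$.

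The terms of $\Sigma$ are independent and lie in $[0,1]$, so $\operatorname{Var}\Sigma\le\mu$. If $\mu\ge400$, Chebyshev's inequality gives $\Sigma\ge\mu/2$ with probability at least $0.99$. Whatever the value of $\mu$, we thus have $\mu+1\le401(\Sigma+1)$ with probability at least $0.99$. The two bounds together imply the second condition. □

**Lemma 6** *With probability at least $1-\beta'$ over the groups, the following holds at every state in which a round can begin. Some leader is useful, and for every leader and every $l$, at least $9M/10$ checkers are $l$-sound.*

**Proof:** A state is determined by the list of indices of the leaders and drawn checkers used so far, together with the contents of those groups. Associate a state with every such list by applying the formulas of steps 3 and 4, whether or not the procedure would choose the list. Skip any update for which $P=0$ or $\operatorname{tr}Q>\operatorname{tr}P/4$. By Lemma 3, all reachable states arise in this way.

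A list, possibly extended by one more leader, has length at most $\ell=S(\Lambda+1)\le M/20$. Fix a list and condition on its groups. The other groups are then independent and fresh.

By Lemma 4, none of them is useful with probability at most $0.91^{M/2}$. For an extended list and a given $l$, Lemma 5 and Hoeffding's inequality show that more than $M/20$ of them fail to be $l$-sound with probability at most $e^{-M/1250}$. The listed groups account for at most $M/20$ further failures.

A union bound over lists gives a total failure probability of at most

$$2(d+1)M^\ell e^{-M/1250}.$$

We have $\ell\ln M\le M/2500+\ell\ln(2500\ell)$ and $\ell\ln(2500\ell)=O(d\Lambda^3)$. By the choice of $M$, the failure probability is at most $\beta'$. □

Now fix groups for which the conclusion of Lemma 6 holds, and consider one run. A drawn checker fails to be $l$-sound with probability at most $(1/10)/(3/4)<e^{-2}$. So, with probability at least $1-Sde^{-2\Lambda}\ge1/2$, every update draws an $l$-sound checker for every $l$. Assume that this happens.

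Consider one update, and write $v=v_l$ and $\varrho=(v^TEv)^{1/2}$. Comparing $Z_0$ with the sound checker gives $|(Z_0-\bar Z)v|\le\varrho$. Also $\zeta|v|\le\varrho$. Averaging Lemma 2 over the centers, we find

$$|H_0v|\le|\bar Hv|+\varrho\le2\Lambda\,\bar g^Tv+2\varrho\le2\Lambda\big(|g_0^Tv|+2\varrho\big).$$

Squaring gives $v^TPv\le v^TQv$. Hence the update does not increase $z_l^TWz_l$. By Hadamard's inequality and Lemma 1, throughout the run,

$$\det W\ \le\ \frac{\prod_lz_l^TWz_l}{\det(z_1,\dots,z_d)^2}\ \le\ (8R^2)^{2d}<e^{2d\Lambda}. \tag{8}$$

Suppose that no proposal in the run is a winner. In each round, a useful leader then satisfies (7) and lies within $\sqrt{300/n}$ of its $\bar Z$. At least $9M/10$ checkers lie within the same distance of $\bar Z$, so this leader is admissible. All $S$ updates are therefore made, and Lemma 3 gives $\det W\ge e^{2d\Lambda}$. This contradicts (8).

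Each run thus proposes a winner with conditional probability at least $1/2$. Overall, a winner is proposed with probability at least $1-2\beta'$.

For any target there are at most $M'=SM\lceil\log_2(1/\beta')\rceil$ proposals. Take a validation sample of size $\lceil C(\epsilon/\nu^2)\ln(M'/\beta')\rceil$. With probability at least $1-\beta'$, it passes every examined point with $V\le\epsilon-\nu/2$ and rejects every one with $V>\epsilon$. Together with (4), this proves (P).

The groups contain

$$Mnb=O\Big(\frac\epsilon{\nu^2}\,d\Lambda^6\Big(d\Lambda^3+\ln\frac1\beta\Big)\Big)$$

scenarios, and the validation sample is no larger in order. Bisection visits $O(\ln(2R))$ targets, and every step has polynomial cost. This proves Theorem 2. □

### 5.5 The method as a removal rule

Apply Theorem 2 with $(\epsilon-\nu/2,\ \nu/2,\ \beta/2)$ in place of $(\epsilon,\nu,\beta)$, and call its output $\hat x$. Draw $\lceil C(d\ln(1/\nu)+\ln(1/\beta))/\nu\rceil$ further scenarios. Discard every sampled constraint that $\hat x$ violates, and let $x^\circ$ solve the remaining convex program. Then $c^Tx^\circ\le c^T\hat x$.

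Condition on the first stage, and regard each discarded new constraint as the whole space. The union bound over $d$-subsets used in Section 4.1, now with $k=0$, shows that

$$\mathbb P\{\hat x\in\mathcal X_\delta,\ x^\circ\notin\mathcal X_\delta\}\le\nu/2$$

with probability at least $1-\beta/2$. On this event, $V(x^\circ)\le V(\hat x)+\nu/2$.

So the bound of Theorem 2 is also attained by a removal rule that selects the constraints to discard in polynomial time. The number of discarded constraints depends on the data.
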